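# Gaussian Mixture Equivalence for Covariance Matrices of Correlated Sub-Gaussian Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the spectra of correlated sample covariance matrices $XBX^T/m$, where $X\in\mathbb R^{n\times m}$ has i.i.d. centered sub-Gaussian columns with arbitrarily dependent coordinates. Such matrices need not behave as in the Gaussian case. We prove that they always behave as for a mixture of at most $\exp(C\sqrt n\log^3n)$ Gaussians, which depends only on the law of a column. Consider any fixed self-adjoint polynomial in bounded deterministic matrices and in centered, normalized matrices $XBX^T$ with arbitrary shape parameters $B$. Under an explicit coupling, replacing the data by the mixture moves *every* eigenvalue by at most $n^{-1/20+\varepsilon}$, with high probability and for every sample size $m$. For log-concave columns, one Gaussian suffices. For isotropic columns of concentrated length and $m=O(n)$, we also find an explicit eigenvalue-free region of the complex plane for every $B$ of bounded norm, symmetric or not.

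## I. Introduction

Many uses of a sample covariance matrix depend on individual eigenvalues. The extreme eigenvalues of the error matrix determine the accuracy of estimation. Subspace methods need a spectral gap with the right number of eigenvalues on each side.

Let $x_1,\dots,x_m$ be independent copies of a centered vector $x\in\mathbb R^n$ with covariance $\Sigma$, and put $X=[x_1,\dots,x_m]$. Linearly correlated observations lead to the estimator
$$\hat\Sigma=\frac1m XBX^T,\tag{1}$$
where the shape parameter $B$ describes the correlation. Cui, Zhang and Liu bounded its error for Gaussian samples [2], and then for sub-Gaussian samples and nonsymmetric $B$ [1]. When $\operatorname{tr}B=m$, their bound has order $\|\Sigma\|\rho(B)/m$, where
$$\rho(B)=\sqrt n\,\|B\|_F+n\|B\|.$$

Such a bound does not tell us the value of the error or the location of the other eigenvalues. In the simulations of [1], Gaussian, uniform and Bernoulli samples give similar error curves. This agreement fails for general sub-Gaussian vectors, already for scale mixtures [4]. What, then, replaces the Gaussian model when only the one-dimensional marginals are controlled?

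We show that a Gaussian mixture does. We divide $\mathbb R^n$ into cells and replace each sample by a fresh Gaussian vector with the mean and covariance of its cell. There are three main results.

- **Equivalence for every law.** For every centered law with sub-Gaussian, or even stretched-exponential, marginals, one partition works for all sample sizes and shape parameters. It matches the eigenvalues one by one, for every fixed self-adjoint polynomial in centered, normalized matrices (1) and bounded deterministic matrices (Theorem 1). In particular it matches norms, outliers, gaps and the eigenvalue counts between gaps.
- **A criterion for one Gaussian.** A single cell suffices if, in addition, quadratic forms in $x$ concentrate at a polynomial rate. This covers log-concave laws (Theorem 2).
- **Complex eigenvalues.** For isotropic samples of concentrated length and $m=O(n)$, we give an explicit eigenvalue-free region for every $B$ of bounded norm (Theorem 4). Other quadratic forms need not concentrate.

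Section II contains definitions, tools and earlier results. Section III states the equivalence theorems, and Section IV applies them to covariance estimation. Section V concludes. The proofs are in the appendices.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{S_q}$ for the Schatten norms. The conjugate transpose is $M^*$, and $\mathrm i=\sqrt{-1}$. Eigenvalues $\lambda_k$ and singular values $s_k$ are in decreasing order. Throughout, $n\ge2$. For a random variable $\xi$ and a number $s>0$,
$$\xi\prec s\quad\text{means}\quad \|\xi\|_{L^q}\le C_{q,\varepsilon}n^\varepsilon s\ \text{ for all }q\ge1,\ \varepsilon>0,$$
and $O_\prec(s)$ denotes such a variable. This relation is preserved by sums, integrals, products and conditional expectations. *With high probability* means with probability at least $1-C_Dn^{-D}$ for every $D$. Constants may depend on parameters declared fixed. They never depend on $n$, $m$, the deterministic matrices, or an index or time variable.

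## II. Preliminaries

### A. Definitions

Fix $\alpha\in(0,2]$ and $K>0$. Our standing assumption is
$$\mathbb Ex=0,\qquad \mathbb E\exp\big(|\langle u,x\rangle/K|^\alpha\big)\le2\quad\text{for all unit }u.\tag{2}$$
The sub-Gaussian case is $\alpha=2$.

**Definition 1 (Gaussian mixture of a partition).** Given a finite Borel partition of $\mathbb R^n$, the *label* $\theta$ is the cell containing $x$. Put
$$\mu=\mathbb E[x\mid\theta],\qquad\Omega=\mathbb E[xx^T\mid\theta],\qquad\Gamma=\Omega-\mu\mu^T.$$
Define $\theta_i,\mu_i,\Omega_i,\Gamma_i$ in the same way from $x_i$. Set
$$\tilde x_i=\mu_i+\Gamma_i^{1/2}g_i,\qquad\tilde X=[\tilde x_1,\dots,\tilde x_m],$$
where the $g_i$ are i.i.d. standard Gaussian vectors independent of $X$.

The $\tilde x_i$ are i.i.d. and centered, with covariance $\Sigma$. Given the labels, $\tilde X$ is Gaussian and independent of $X$.

**Definition 2 (Regular partitions).** A partition is *$\delta$-regular* if, for every fixed $q\ge1$,
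$$\begin{aligned}\sup_{|u|=1}\mathbb E\big[|\langle u,x\rangle|^q\mid\theta\big]^{1/q}&\prec\delta\sqrt n,\\ \sup_{\|M\|\le1}\mathbb E\big[|x^TMx-\operatorname{tr}(M\Omega)|^q\mid\theta\big]^{1/q}&\prec\delta n.\end{aligned}\tag{3}$$

**Definition 3 (Normalized compound Wishart matrices).** For $0\ne B\in\mathbb C^{m\times m}$, let
$$Z(B)=\frac{XBX^T-\operatorname{tr}(B)\Sigma}{\rho(B)}.\tag{4}$$
Define $\tilde Z(B)$ in the same way from $\tilde X$.

A *polynomial* is a finite sum $p=\sum_vc_v\otimes v$. Here $v$ ranges over words in noncommuting variables and their adjoints, and the $c_v$ are complex square matrices of a common size. It is *self-adjoint* if $p=p^*$ formally.

### B. Useful facts

**Fact 1 (Quantum Pinsker inequality [22]).** If $D_1,D_2$ are positive semidefinite with trace one, then $\operatorname{tr}D_1(\log D_1-\log D_2)\ge\frac12\|D_1-D_2\|_{S_1}^2$.

**Fact 2 (Matrix Rosenthal inequality [20]).** For independent centered random matrices $M_i$ and $q\ge2$,
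$$\mathbb E\Big\|\sum_iM_i\Big\|_{S_q}^q\le C_q\Big(\operatorname{tr}\big(\textstyle\sum_i\mathbb EM_iM_i^*\big)^{q/2}+\operatorname{tr}\big(\sum_i\mathbb EM_i^*M_i\big)^{q/2}+\sum_i\mathbb E\|M_i\|_{S_q}^q\Big).$$

**Fact 3 (Maurey–Pisier inequality [21]).** If $g$ is standard Gaussian and $f$ is locally Lipschitz and integrable, then $\|f(g)-\mathbb Ef(g)\|_{L^q}\le C_q\||\nabla f(g)|\|_{L^q}$.

**Fact 4 (Intrinsic freeness [16, Theorem 2.10]).** Let $G=M_0+\sum_jg_jM_j$, with Hermitian $N\times N$ coefficients and independent standard Gaussians $g_j$. Let
$$G_{\rm free}=M_0\otimes1+\sum_jM_j\otimes(l_j+l_j^*),$$
where the $l_j$ are the creation operators on full Fock space, so $l_j^*l_k=1_{j=k}$. Put $\sigma^2=\|\sum_{j\ge1}M_j^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $G$. With probability at least $1-e^{-t^2}$, every eigenvalue of $G$ is within $C(\sqrt{v\sigma}\log^{3/4}N+vt)$ of the spectrum of $G_{\rm free}$.

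### C. Related results

The following bound sets the scale of our results.

**Proposition 1 ([1, Corollary 1]).** If $\|\langle u,x\rangle\|_{\psi_2}\le K\|\langle u,x\rangle\|_{L^2}$ for all $u$, and $\operatorname{tr}B=m$, then $\mathbb E\|\hat\Sigma-\Sigma\|\le CK^2\|\Sigma\|\rho(B)/m$.

The proof in [1] applies the Hanson–Wright inequality to the entries of $X$, a step that needs independent coordinates. We do not use Proposition 1.

For $B=I$ and linear images of independent entries, Bai and Silverstein [3] determined the number of eigenvalues between gaps. Exact results for dependent coordinates generally assume concentration of quadratic forms. They describe the bulk [5], the extreme eigenvalues [6] and the local behavior [7], [8]. Mixtures of concentrated laws are taken as a hypothesis in [11]. Sharp bounds on the extreme singular values of sub-Gaussian matrices appear in [10].

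The closest use of conditioning is by Ma, Yu and Zhou [9]. They treat $B=I$ and $m\asymp n$, assuming that quadratic forms are determined by a nearly constant length. They condition on length labels and reach the Tracy–Widom scale. Our precision is lower, but we prove that suitable labels exist for every law satisfying (2), and we allow correlated samples.

Norms of polynomials in random matrices were determined for Gaussian entries in [12], [13] and for independent entries in [14], [15]. The universality principle of [17] covers sums of independent matrices that are individually small. When $m\asymp n$, however, one column has norm comparable to $\|X\|$, and the Gaussian prediction can be wrong (Example 1).

## III. Gaussian Mixture Equivalence for General Compound Wishart Matrices

**Theorem 1 (Real case).** Assume (2), and fix $0<a\le\alpha/(2\alpha+4)$. There is a partition of $\mathbb R^n$ into at most $\exp(Cn^{2a}\log^3n)$ cells, depending only on $a,\alpha,K$ and the law of $x$, with the following property.

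Fix $\varepsilon>0$ and a self-adjoint polynomial $p$. Let $m\ge1$, let $B_1,\dots,B_r\in\mathbb C^{m\times m}$ be nonzero, and let $A_1,\dots,A_r\in\mathbb C^{n\times n}$ have norm at most one, all deterministic. Put
$$\mathcal P=p\big(Z(B_1),\dots,Z(B_r),A_1,\dots,A_r\big),$$
and define $\tilde{\mathcal P}$ with $\tilde Z$ in place of $Z$. Then, with high probability,
$$\max_k|\lambda_k(\mathcal P)-\lambda_k(\tilde{\mathcal P})|\le n^{-a/5+\varepsilon}.\tag{5}$$
For polynomials that are not self-adjoint, (5) holds for the singular values.

*Proof:* See Appendices A–C. ∎

**Remark 1.** For sub-Gaussian samples one can take $a=1/4$. The partition is then far too coarse to approximate the samples. Indeed, (3) gives $|\mu_i|\prec n^{1/4}$ and $\langle x_i,\tilde x_i\rangle\prec n^{3/4}$, whereas $\mathbb E|x_i|^2=n$ in the isotropic case.

**Remark 2.** The bound (5) says more than closeness of the spectra as sets. Each gap of $\tilde{\mathcal P}$ longer than twice the error contains a gap of $\mathcal P$, with exactly the same number of eigenvalues above it. No limit of the deterministic matrices and no regularity of the spectral edges is assumed.

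**Remark 3 (Sources of the method).** The partition comes from an increment argument in the spirit of weak regularity [25]. Its potential is the von Neumann entropy, as in the learning of quantum states [26]. The comparison uses the rotation interpolation of [21], applied to universality in [28]. It also uses an identity modeled on Hastings' quantum belief propagation [27], and the linearization method of [12], [14]. The main step is estimate (10), which bounds the interpolation error by a small multiple of the *local* eigenvalue density. A slight shift of the energy then absorbs the whole error.

**Theorem 2 (One Gaussian).** Assume (2). Suppose that $x^TMx-\operatorname{tr}(M\Sigma)\prec n^{1-a}$ uniformly over $\|M\|\le1$, for a fixed $a\in(0,1/2]$. Then the conclusions of Theorem 1 hold with i.i.d. $\tilde x_i\sim N(0,\Sigma)$. In particular, they hold with error $n^{-1/10+\varepsilon}$ for every centered log-concave $x$ with $\|\Sigma\|\le1$.

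*Proof:* See Appendix C. ∎

**Remark 4.** Concentration of quadratic forms at some polynomial rate is also necessary. For $0\preceq M\preceq I$, the largest eigenvalue of $M^{1/2}Z(e_1e_1^T)M^{1/2}$ is $x_1^TMx_1/(n+\sqrt n)+O(1/n)$.

The complex version needs no relation between the real and imaginary parts.

**Theorem 3 (Complex case).** Let $x\in\mathbb C^n$, and suppose that $(\operatorname{Re}x,\operatorname{Im}x)\in\mathbb R^{2n}$ satisfies (2). Then Theorem 1 holds with the mixture formed in $\mathbb R^{2n}$, and with $XBX^*$ and $\Sigma=\mathbb Exx^*$ in (4).

*Proof:* See Appendix C. ∎

## IV. Covariance Matrix Estimation from Correlated Samples

### A. Theoretical guarantees

The mixture gives the error in Proposition 1 up to a vanishing fraction of the bound.

**Corollary 1.** Let $x$ be centered and satisfy the assumptions of Proposition 1, with $\operatorname{tr}B=m$. Let $\tilde\Sigma=\tilde XB\tilde X^T/m$, using the partition of Theorem 1 with $a=1/4$. For fixed $\varepsilon>0$, with high probability,
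$$\max_k\big|s_k(\hat\Sigma-\Sigma)-s_k(\tilde\Sigma-\Sigma)\big|\le n^{-1/20+\varepsilon}K^2\|\Sigma\|\frac{\rho(B)}m.$$

*Proof:* Apply Theorem 1 to $x/(K\|\Sigma\|^{1/2})$ and $p(Z)=Z$. ∎

For nonsymmetric $B$, the eigenvalues of $\hat\Sigma$ are complex. For $w$ outside the spectrum of $B$, define
$$R_w=B(wI-B)^{-1},\qquad z(w)=w+\frac wn\operatorname{tr}R_w.$$
For $0<\eta<1$, let
$$\mathcal D_\eta=\big\{w\in\mathbb C:\ |w|\ge\eta,\ \ s_{\min}(wI-B)\ge\eta,\ \ \|R_w\|_F\le(1-\eta)\sqrt n\big\}.$$

**Theorem 4 (Eigenvalue-free region).** Fix $\eta$ and $C_0$, and let $n\to\infty$. Assume (2), $\Sigma=I$, $m\le C_0n$, $\|B\|\le1$, and
$$\max_{i\le m}\big||x_i|^2/n-1\big|\to0\quad\text{in probability}.$$
There is $c=c(\eta,C_0)>0$ such that, with probability tending to one,
$$s_{\min}\Big(z(w)I-\frac1nXBX^T\Big)\ge c\quad\text{for all }w\in\mathcal D_\eta.$$
In particular, $\hat\Sigma$ has no eigenvalue in $(n/m)\,z(\mathcal D_\eta)$.

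*Proof:* See Appendix D. ∎

**Remark 5.** For Hermitian $B$ and real $w$, we have $z'(w)=1-\|R_w\|_F^2/n$. The condition on $R_w$ is then a quantitative form of the Silverstein–Choi criterion [19] for lying outside the limiting support.

### B. Examples

**Example 1 (Intermittent signals).** Let $x$ be $0$ with probability $1/2$, and be drawn from $N(0,2I)$ otherwise. This vector is isotropic and sub-Gaussian. For $B=I$ and $n/m\to\gamma\in(0,\infty)$, about $m/2$ columns are nonzero, so $\|\hat\Sigma-I\|\to2\sqrt{2\gamma}+2\gamma$. The Gaussian value is $2\sqrt\gamma+\gamma$. Thus a mixture is needed in Theorem 1.

**Example 2 (Multipath channels).** Suppose we observe $Y=\sum_{j=0}^sA_jX\Lambda_j$, where $s$ is fixed, $\Lambda_j$ is the delay by $j$ steps and $\|A_j\|\le1$. The channel matrices need not commute. Since
$$YY^*=\sum_{j,k}A_jX\Lambda_j\Lambda_k^TX^TA_k^*,$$
Theorem 1 applies. For sub-Gaussian inputs, the mixture gives every eigenvalue of $(YY^*-\mathbb EYY^*)/m$ to within $n^{-1/20+\varepsilon}(\sqrt{n/m}+n/m)$, with high probability.

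**Example 3 (Lagged covariance).** For $h\ge1$, the matrix $\hat\Sigma_h=m^{-1}\sum_{i\le m-h}x_{i+h}x_i^T$ has a nilpotent shift as its shape parameter. For $|w|>1$ we get $R_w=\sum_{j\ge1}w^{-j}B^j$. Hence $z(w)=w$ and $\|R_w\|_F^2\le m/(|w|^2-1)$. Under the assumptions of Theorem 4, with $n/m\to\gamma\in(0,\infty)$, the spectral radius of $\hat\Sigma_h$ is therefore at most
$$\sqrt{\gamma(1+\gamma)}+o(1)$$
in probability. This is the outer radius of the limiting eigenvalue distribution that Bose and Hachem [18] found at lag one for i.i.d. complex entries.

## V. Conclusion and Future Work

Under a tail condition on one-dimensional marginals alone, one Gaussian mixture reproduces every eigenvalue of self-adjoint polynomials in normalized correlated sample covariance matrices. Questions about these eigenvalues thereby become questions about conditionally Gaussian matrices, as the proof of Theorem 4 illustrates.

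We do not expect the exponent $1/20$ to be optimal, and we give no efficient way to learn the partition from data. For nonsymmetric $B$, we control singular values and exclude eigenvalues from a region. The limiting distribution of the complex eigenvalues for general laws remains open.

## Appendix A. Construction of the Partition

**Lemma 1.** Assume (2), and let $\delta=n^{-a}$ with $0<a\le\alpha/(2\alpha+4)$. There is a $\delta$-regular partition with at most $\exp(C\delta^{-2}\log^3n)$ cells.

*Proof:* By scaling, take $K=1$. Write $\mathbb P(\mathcal C)$ for $\mathbb P(x\in\mathcal C)$, and put
$$\ell=\log^2n,\qquad L=n(\ell+\log2n)^{2/\alpha},\qquad\zeta=\frac{\delta^2}{4(1+\ell)}.$$
A union bound over the coordinates gives $\mathbb P(|x|^2>L)\le e^{-\ell}$.

**1) A potential.** For a Borel set $\mathcal C\subset\{|x|^2\le L\}$ of positive probability, define
$$D_{\mathcal C}=\mathbb E\Big[\frac{xx^T}L\oplus\Big(1-\frac{|x|^2}L\Big)\ \Big|\ \mathcal C\Big],\qquad\Phi(\mathcal C)=\operatorname{tr}D_{\mathcal C}\log D_{\mathcal C}+\zeta\log\mathbb P(\mathcal C).$$
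The matrix $D_{\mathcal C}$ is positive semidefinite with trace one. So the first term of $\Phi$ lies in $[-\log(n+1),0]$.

**2) Extracting one cell.** Let $\mathcal R\subset\{|x|^2\le L\}$ have probability greater than $e^{-\ell}$. Choose $\mathcal C\subset\mathcal R$ such that $\Phi(\mathcal C)$ is less than $e^{-\ell}\delta^2/4$ below the supremum over subsets of $\mathcal R$. Comparison with $\Phi(\mathcal R)$ gives
$$\log\frac1{\mathbb P(\mathcal C)}\le\ell+\frac{1+\log(n+1)}\zeta\le\Lambda:=C\delta^{-2}\log^3n.$$
We claim that, for every real symmetric $M$ with $\|M\|\le1$,
$$\mathbb P\big(x^TMx-\mathbb E[x^TMx\mid\mathcal C]>L\delta\ \big|\ \mathcal C\big)<e^{-\ell}.\tag{6}$$
Suppose not. The event in (6) then splits $\mathcal C$ into itself, $\mathcal C_1$, and its complement $\mathcal C_2$, with relative probabilities $t\in[e^{-\ell},1)$ and $1-t$. Testing against $M\oplus0$ shows that $\|D_{\mathcal C_1}-D_{\mathcal C}\|_{S_1}\ge\delta$.

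Since $D_{\mathcal C}=tD_{\mathcal C_1}+(1-t)D_{\mathcal C_2}$, the average increase in the first term of $\Phi$ is the average relative entropy of $D_{\mathcal C_j}$ with respect to $D_{\mathcal C}$. By Fact 1, it is at least $t\delta^2/2$. The binary entropy of $t$ is at most $t(1+\ell)$. Hence
$$t\Phi(\mathcal C_1)+(1-t)\Phi(\mathcal C_2)-\Phi(\mathcal C)\ge\frac{t\delta^2}2-\zeta t(1+\ell)\ge\frac{e^{-\ell}\delta^2}4,$$
which contradicts the choice of $\mathcal C$.

**3) Exhaustion.** Start from $\{|x|^2\le L\}$ and extract cells until the remainder has probability at most $e^{-\ell}$. This takes at most $e^\Lambda$ steps. Put everything left over into one exceptional cell, of probability at most $2e^{-\ell}$. By Hölder's inequality, that cell contributes $O_\prec(n^{-D})$ to (3), for every $D$.

On an extracted cell, $|x^TMx|\le L$. Thus (6) for $\pm M$ gives the second bound in (3). General $M$ are handled by taking symmetric, real and imaginary parts.

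Finally, $\mathbb P(|\langle u,x\rangle|>s\mid\mathcal C)\le2e^{\Lambda-s^\alpha}$. The conditional $L^q$ norm of $\langle u,x\rangle$ is therefore at most $C_q\Lambda^{1/\alpha}\prec n^{2a/\alpha}\le\delta\sqrt n$. This is the first bound. ∎

## Appendix B. Comparison of Block Matrices

In the remaining appendices we divide $x_i$ and $\tilde x_i$ by $\sqrt n$ and keep the same notation. The right sides of (3) then both become $\delta$. In particular, $|\mu_i|\prec\delta$ and $\|\Gamma_i\|\prec\delta^2$.

**Lemma 2.** Let $Y$ have $m$ i.i.d. centered columns $y_i\in\mathbb R^n$, with $\langle u,y_i\rangle\prec n^{-1/2}$ uniformly over unit $u$. Let $\chi\in[n^{-1/2},1]$ satisfy $|y_i|\prec\chi$; the value $\chi=1$ always does. For deterministic $M$, and deterministic $B$ with $\|B\|=O(1)$ and $\|B\|_F=O(\sqrt n)$,
$$\|YM\|\prec\chi\|M\|+n^{-1/2}\|M\|_F,\qquad\|YBY^T-\mathbb EYBY^T\|\prec\chi.$$

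*Proof:* Let $s=\chi\|M\|+n^{-1/2}\|M\|_F$, and apply Fact 2 to $\sum_iy_ie_i^TM$. The variance matrices are $\|M\|_F^2\,\mathbb Ey_1y_1^T$ and $\mathbb E|y_1|^2M^*M$. Both $\|M\|_{S_q}^q$ and $\sum_i|M^Te_i|^q$ are at most $\|M\|^{q-2}\|M\|_F^2$. So all three terms in Fact 2 are at most $C_{q,\varepsilon}n^{1+\varepsilon q}s^q$. Taking $q$ large proves the first bound.

The off-diagonal part of $B$ equals $4\mathbb E_\Pi[\Pi B(I-\Pi)]$, where $\Pi$ is a uniformly random coordinate projection. Fix $\Pi$ and put $M=\Pi B(I-\Pi)Y^T$, which is independent of $Y\Pi$. The first bound gives $\|M\|\prec1$. Applied to each row of $M$, it gives $\|M\|_F\prec\chi\sqrt n$. A further, conditional, application gives $\|Y\Pi M\|\prec\chi$.

For the diagonal part, apply Fact 2 to $\sum_iB_{ii}(y_iy_i^T-\mathbb Ey_iy_i^T)$. Use $\|\mathbb E|y_1|^2y_1y_1^T\|\prec\chi^2/n$ and $\sum_i|B_{ii}|^q=O(n)$. ∎

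**Proposition 2.** Assume (2), and let the partition be $\delta$-regular with $\delta=n^{-a}$, for a fixed $a\in(0,1/2]$. Fix $d$, $C_0$ and $\varepsilon>0$. Let $A$ be a Hermitian $dn\times dn$ matrix with $\|A\|\le n$. Let $\mathbf B=(\mathbf B_{ij})_{i,j\le m}$ be Hermitian with $d\times d$ blocks, $\|\mathbf B\|\le C_0$ and $\|\mathbf B\|_F\le C_0\sqrt n$. Put
$$W(X)=A+\sum_{i,j}\mathbf B_{ij}\otimes(x_ix_j^T-\mathbb Ex_ix_j^T).$$
Then $\max_k|\lambda_k(W(X))-\lambda_k(W(\tilde X))|\le n^\varepsilon\delta^{1/5}$ with high probability.

*Proof:* We may assume that $\varepsilon$ is small and $n$ is large. Fix $k$, and let $E$ be the conditional expectation of $\lambda_k(W(\tilde X))$ given all labels. Put
$$\beta=\delta^{-1/5},\qquad\kappa=n^{4\varepsilon}/\beta.$$
We show that $\lambda_k(W(\tilde X))-E\prec\delta$, and that $\lambda_k(W(X))\le E+3\kappa$ with high probability. The same statements for $-W$, a union bound over $k$ and a renaming of $\varepsilon$ then give the result.

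**1) Interpolation.** Write $\xi_i=x_i-\mu_i$ and $\tilde\xi_i=\tilde x_i-\mu_i$. For $0\le\phi\le\pi/2$, let
$$y_i=\mu_i+\xi_i\sin\phi+\tilde\xi_i\cos\phi,\qquad W=W([y_1,\dots,y_m]).$$
A dot denotes $d/d\phi$. Given the labels, $y_i$ has mean $\mu_i$ and covariance $\Gamma_i$. The vector $\dot y_i$ has conditional mean zero and covariance $\Gamma_i$, and $\mathbb E[\dot y_iy_i^T\mid\theta_i]=0$. In particular, the centering in $W$ does not depend on $\phi$. By Jensen's inequality, the $y_i$ satisfy the hypotheses of Lemma 2 with $\chi=1$.

Define
$$P_i=I_d\otimes y_i,\qquad V_i=\sum_{j\ne i}P_j\mathbf B_{ji},\qquad b_i^2=\sum_j\|\mathbf B_{ji}\|_F^2.$$
Then $b_i=O(1)$ and $\sum_ib_i^2=O(n)$. The part of $W$ that involves $y_i$ is
$$P_iV_i^*+V_iP_i^*+P_i\mathbf B_{ii}P_i^*,$$
so indices with $b_i=0$ can be ignored. Put
$$\mathcal K=\sum_i\big(b_i^2P_iP_i^*+b_i^2\,I_d\otimes\Omega_i+V_iV_i^*\big).$$
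The middle sum is a conditional expectation of the first. Lemma 2, applied block by block, gives
$$\|W\|\prec n,\qquad\|V_i\|\prec b_i,\qquad\|\mathcal K\|\prec1.\tag{7}$$

**2) The Gaussian endpoint.** Let $\phi=0$ and $\hat V_i=V_i+P_i\mathbf B_{ii}$. By Cauchy–Schwarz, the derivative of $W$ in any unit direction of $(g_1,\dots,g_m)$ has norm at most
$$2\Big\|\sum_i\|\Gamma_i\|\,\hat V_i\hat V_i^*\Big\|^{1/2}.$$
For any $\varepsilon'>0$, the terms with $\|\Gamma_i\|\le n^{\varepsilon'}\delta^2$ sum to at most $2n^{\varepsilon'}\delta^2\mathcal K$. The $i$th term restricted to the complementary event has norm $O_\prec(b_i^2n^{-D})$ for every $D$. So the displayed quantity is $O_\prec(\delta)$. Weyl's inequality and Fact 3, applied given the labels, yield
$$\lambda_k(W(\tilde X))-E\prec\delta.\tag{8}$$

**3) A moving counting function.** Let $\ell=\log^2n$, and define
$$F(u)=\tfrac2\pi\arctan e^u,\qquad\psi(u)=\big(1+e^{-\ell(u-k+1/2)}\big)^{-1},$$
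$$H=\beta\big(W-(E+\kappa+\kappa\phi)I\big),\quad\mathcal N=\operatorname{tr}F(H),\quad S=\operatorname{sech}H,\quad\omega=\psi'(\mathcal N).$$
Thus $\mathcal N$ is a smoothed count of the eigenvalues above $E+\kappa+\kappa\phi$. Since $F'=\pi^{-1}\operatorname{sech}$,
$$\frac d{d\phi}\mathbb E\psi(\mathcal N)=\frac\beta\pi\Big(\mathbb E[\omega\operatorname{tr}(S\dot W)]-\kappa\,\mathbb E[\omega\operatorname{tr}S]\Big).\tag{9}$$
Steps 4–7 will show that, uniformly in $\phi$,
$$\big|\mathbb E[\omega\operatorname{tr}(S\dot W)]\big|\le n^{3\varepsilon}\beta^4\delta\ \mathbb E[\omega\operatorname{tr}S]+C_Dn^{-D}.\tag{10}$$
As $\beta^4\delta=1/\beta$ and $\omega\operatorname{tr}S\ge0$, the derivative (9) is then at most $C_Dn^{-D}$ for every $D$.

This suffices. Note that $F(u)\le e^u$, $1-F(u)=F(-u)$ and $\beta\kappa=n^{4\varepsilon}$. At $\phi=0$, (8) gives $\mathcal N\le k-3/4$ with high probability. Hence $\mathbb E\psi(\mathcal N)\le C_Dn^{-D}$ at $\phi=0$, and so also at $\phi=\pi/2$. There, the event $\lambda_k(W(X))>E+3\kappa$ forces $\mathcal N\ge k-1/4$, and so $\psi(\mathcal N)\ge1/2$. Markov's inequality bounds its probability as required.

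**4) Resampling one column.** Fix $i$ and drop this index from $P_i,V_i,b_i$. Draw $y_i'$ from the conditional law of $y_i$ given $\theta_i$, conditionally independently of everything else. Let $P',W',H',S',\mathcal N',\omega'$ be obtained by replacing $y_i$ with $y_i'$. Set
$$U=[P,\ P',\ V/b],\qquad\Xi=\begin{pmatrix}\mathbf B_{ii}&0&bI\\0&-\mathbf B_{ii}&-bI\\bI&-bI&0\end{pmatrix},\qquad\Theta=\begin{pmatrix}\mathbf B_{ii}\\0\\bI\end{pmatrix}.$$
Then $W-W'=U\Xi U^*$, $\|U\|\prec1$ and $\|\Xi\|,\|\Theta\|\le3b$. Column $i$ contributes $2\operatorname{Re}\operatorname{tr}(\dot P^*SU\Theta)$ to $\operatorname{tr}(S\dot W)$.

Let $\mathcal F$ be generated by all labels, the pairs $(x_j,\tilde x_j)_{j\ne i}$, and $y_i'$. Write $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F]$. Uniformly over $\mathcal F$-measurable $M$ with $\|M\|\le1$,
$$\mathbb E_i[\dot P^*MU]=0,\qquad\|\dot P^*MU\|\prec\delta,\qquad\|U^*MU-\mathbb E_i[U^*MU]\|\prec\delta.\tag{11}$$
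The equality follows from Step 1. For the two bounds, expand in $\xi_i$ and $\tilde\xi_i$, and let $M_0$ be an $n\times n$ block of $M$.

- Linear terms, and terms bilinear in $\xi_i$ and $\tilde\xi_i$, are $O_\prec(\delta)$. This follows from the first bound in (3) and conditional independence.
- By (3), $\xi_i^TM_0\xi_i=\operatorname{tr}(M_0\Gamma_i)+O_\prec(\delta)$.
- The same holds for $\tilde\xi_i$. Indeed, the conditional $L^q$ norm of this centered Gaussian quadratic form is at most $C_q(\|\Gamma_i\|\operatorname{tr}\Gamma_i)^{1/2}\prec\delta$.

In $\dot y_i^TM_0y_i$ the two traces cancel. This proves (11).

**5) Stability of the spectral data.** For $s\in[0,1]$, let $W_s=W'+sU\Xi U^*$ and $\Xi_s=\mathrm is\Xi$. Put
$$f(t)=U^*e^{\mathrm itW'}U,\qquad h(t)=U^*e^{\mathrm itW_s}U.$$
Let $\star$ denote convolution on $[0,\infty)$. Duhamel's formula gives
$$h=f+f\star\Xi_sh=f+h\Xi_s\star f.$$
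Let $(\hat f,\hat h)$ be a conditionally independent copy of $(f,h)$ given $\mathcal F$, and put $\Delta=f-\hat f$. Using $h=f+h\Xi_s\star f$ and $\hat h=\hat f+\hat f\star\Xi_s\hat h$, we obtain
$$h-\hat h=\Delta+h\Xi_s\star\Delta+\Delta\star\Xi_s\hat h+h\Xi_s\star\Delta\star\Xi_s\hat h.$$
By (11), $\|\Delta(t)\|\prec\delta$. By unitarity, $\|h(t)\|,\|\hat h(t)\|\prec1$. Since $h(-t)=h(t)^*$, it follows for all real $t$ that
$$\|h(t)-\mathbb E_ih(t)\|\prec(1+|t|)^2\delta.\tag{12}$$

We need two consequences. First, let $T=\tanh H$ and $G_\tau=U^*e^{-\mathrm i\tau H}TU$. Use
$$\tanh H=\int_0^\infty\frac{\sin(uH)}{\sinh(\pi u/2)}\,du.$$
The range $u\le n^{-3}$ contributes $O_\prec(\delta)$, because $\|H\|\prec\beta n$. On the remaining range, apply (12) with $s=1$, noting that $E$ is $\mathcal F$-measurable. The integral costs only a factor $\log n$, so
$$\|G_\tau-\mathbb E_iG_\tau\|\prec(1+|\tau|)^2\beta^2\delta.\tag{13}$$

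Second, with $H_s=H'+s(H-H')$,
$$\mathcal N-\mathcal N'=\frac\beta\pi\int_0^1\operatorname{tr}\big(\Xi\,U^*\operatorname{sech}(H_s)U\big)\,ds.$$
Since $\operatorname{sech}u=\frac12\int_{\mathbb R}e^{\mathrm i\tau u}\operatorname{sech}(\pi\tau/2)\,d\tau$, (12) gives $\mathcal N-\mathbb E_i\mathcal N\prec b\beta^3\delta$. The variable $\mathbb E_i\mathcal N$ depends only on the labels and the other columns. Exchanging $y_i$ and $y_i'$ therefore gives the same bound for $\mathcal N'-\mathbb E_i\mathcal N$. Thus
$$\Upsilon:=\ell\,|\mathcal N-\mathcal N'|\prec b\beta^3\delta=bn^{-2a/5}.$$
We have $0<\psi'\le\ell$, and $\log\psi'$ is $\ell$-Lipschitz. Hence $|\omega-\omega'|\le2\Upsilon\omega'+\ell\Upsilon^q$ for every $q\ge1$. Taking $q$ large,
$$|\omega-\omega'|\le O_\prec(b\beta^3\delta)\,\omega'+O_\prec(bn^{-D}).\tag{14}$$

**6) Cancellation.** The function
$$\frac{\tanh(u/2)}{u/2}=\sum_{j\ge0}\frac8{u^2+(2j+1)^2\pi^2}$$
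is the characteristic function of a mixture $\nu$ of Laplace laws with bounded scales. All moments of $\nu$ are finite. Put $T'=\tanh H'$ and
$$Q=\frac12\int e^{\mathrm i\tau H'}(H-H')e^{-\mathrm i\tau H}\,d\nu(\tau).$$
Then
$$S=S'-S'QT-T'QS.\tag{15}$$
To check this, pair both sides with an eigenvector of $H'$ on the left and one of $H$ on the right, with eigenvalues $s$ and $t$. The identity reduces to
$$\operatorname{sech}t-\operatorname{sech}s=-(\operatorname{sech}s\tanh t+\tanh s\operatorname{sech}t)\tanh\tfrac{t-s}2.$$

Let $J_\tau=\dot P^*S'e^{\mathrm i\tau H'}U$. Substituting $H-H'=\beta U\Xi U^*$ in (15) gives $\dot P^*SU=\mathcal R_0+\mathcal R_1+\mathcal R_2$, where
$$\begin{aligned}
\mathcal R_0&=J_0-\frac\beta2\int J_\tau\,\Xi\,\mathbb E_iG_\tau\,d\nu,\\
\mathcal R_1&=-\frac\beta2\int J_\tau\,\Xi\,(G_\tau-\mathbb E_iG_\tau)\,d\nu,\\
\mathcal R_2&=-\frac\beta2\int(\dot P^*T'e^{\mathrm i\tau H'}U)\,\Xi\,(U^*e^{-\mathrm i\tau H}SU)\,d\nu.
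\end{aligned}$$
By (11), $\mathbb E_i\mathcal R_0=0$. Since $\omega'$ is $\mathcal F$-measurable, $\mathbb E[\omega'\mathcal R_0]=0$. Define
$$r=\operatorname{tr}(U^*SU),\qquad r'=\operatorname{tr}(U^*S'U)+\operatorname{tr}(\dot P^*S'\dot P).$$
Both are nonnegative and $O_\prec(1)$. Cauchy–Schwarz gives $\|J_\tau\|\le r'$ and $\|U^*e^{-\mathrm i\tau H}SU\|\le r$. With (11) and (13), this yields
$$\|\mathcal R_0\|\le O_\prec(\beta)\,r',\qquad\|\mathcal R_1\|\le O_\prec(b\beta^3\delta)\,r',\qquad\|\mathcal R_2\|\le O_\prec(b\beta\delta)\,r.$$
Now write
$$\omega\dot P^*SU-\omega'\mathcal R_0=(\omega-\omega')(\mathcal R_0+\mathcal R_1)+\omega'\mathcal R_1+\omega\mathcal R_2.$$
By (14), the norm of the right side is at most
$$O_\prec(b\beta^4\delta)(\omega r+\omega'r')+O_\prec(bn^{-D}).$$
Multiply by $\Theta$ and take expectations. The random coefficient is at most $n^\varepsilon b\beta^4\delta$ with high probability, and Hölder's inequality handles the complementary event. We obtain
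$$\big|\mathbb E[\omega\operatorname{tr}(\dot P^*SU\Theta)]\big|\le Cn^\varepsilon\beta^4\delta\,b^2\,\mathbb E[\omega r+\omega'r']+C_Db^2n^{-D}.\tag{16}$$

**7) Summation.** Integrating out $y_i'$ gives
$$b^2\,\mathbb E[\omega r]=\mathbb E\Big[\omega\operatorname{tr}S\big(b^2PP^*+b^2I_d\otimes\Omega_i+VV^*\big)\Big].$$
Next integrate out $(y_i,\dot y_i)$ in $\mathbb E[\omega'r']$, and then exchange $y_i'$ with $y_i$. The result is the same expression with $\Omega_i+\Gamma_i$ in place of $\Omega_i$. So $\mathbb E[\omega'r']\le2\mathbb E[\omega r]$. Summing over $i$ and using (7),
$$\sum_ib_i^2\,\mathbb E[\omega r+\omega'r']\le3\mathbb E[\omega\operatorname{tr}(S\mathcal K)]\le3n^\varepsilon\,\mathbb E[\omega\operatorname{tr}S]+C_Dn^{-D}.$$
Together with (16) and $\sum_ib_i^2=O(n)$, this proves (10). ∎

## Appendix C. Proofs of Theorems 1–3

**1) Linearization.** Take any $\delta$-regular partition with $\delta=n^{-a}$. A word $v_1\cdots v_j$ is the upper right block of $(I-N)^{-1}$, where $N$ has $v_1,\dots,v_j$ on its block superdiagonal. Taking direct sums, write
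$$\mathcal P/2=u_1^*(I-N)^{-1}u_2.$$
Here $u_1,u_2$ are constant, and $N$ is linear in the variables and nilpotent of fixed order. Put
$$u=\binom{u_2}{u_1},\qquad\mathcal V=-\begin{pmatrix}0&I-N\\I-N^*&0\end{pmatrix},\qquad\mathcal L_t=\begin{pmatrix}-tI&u^*\\u&\mathcal V\end{pmatrix}.$$
Then $-u^*\mathcal V^{-1}u=\mathcal P$, and exactly half of the eigenvalues of $\mathcal V$ are positive.

In the present normalization, $Z(B)$ has shape parameter $nB/\rho(B)$. Its spectral norm is at most $1$ and its Frobenius norm is at most $\sqrt n$. Thus $\mathcal L_t$ has the form required by Proposition 2 when $|t|\le2n^\varepsilon$ and $n$ is large.

**2) Counting eigenvalues.** Let $\varepsilon$ be small and $s=n^\varepsilon\delta^{1/5}$. By Lemma 2, Proposition 2 and a union bound, the following hold with high probability.

- The norms of $\mathcal P,\tilde{\mathcal P},\mathcal V^{-1},\tilde{\mathcal V}^{-1}$ are at most $n^\varepsilon$.
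- For all $t\in n^{-1}\mathbb Z$ with $|t|\le2n^\varepsilon$, the ordered eigenvalues of $\mathcal L_t$ and $\tilde{\mathcal L}_t$ differ by at most $s$.

Let $n_+$ count positive eigenvalues. Then $n_+(\mathcal L_t)\le n_+(\tilde{\mathcal L}_t+sI)$. The matrices $\tilde{\mathcal V}+sI$ and $\mathcal V$ have the same inertia, and
$$\|(\tilde{\mathcal V}+sI)^{-1}-\tilde{\mathcal V}^{-1}\|\le2sn^{2\varepsilon}.$$
Taking Schur complements gives
$$n_+(\mathcal P-tI)\le n_+\big(\tilde{\mathcal P}-(t-Csn^{2\varepsilon})I\big).$$
Choose the grid point $t\in[\lambda_k(\mathcal P)-1/n,\lambda_k(\mathcal P))$. Then $\lambda_k(\tilde{\mathcal P})\ge\lambda_k(\mathcal P)-1/n-Csn^{2\varepsilon}$. The reverse inequality is symmetric. This proves (5), after renaming $\varepsilon$. For singular values, use $\left(\begin{smallmatrix}0&p\\p^*&0\end{smallmatrix}\right)$.

**3) Choice of partition.** Lemma 1 now gives Theorem 1. Under the hypothesis of Theorem 2, the partition with one cell is $n^{-a}$-regular, which proves its first assertion.

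In the original units, a centered log-concave vector with $\|\Sigma\|\le1$ satisfies (2) with $\alpha=1$ and an absolute $K$. Its Poincaré constant is $O(\log n)$ [23], so $\operatorname{Var}(x^TMx)\le Cn\log n$ for $\|M\|\le1$. The $L^q$ and $L^2$ norms of a quadratic polynomial under a log-concave law are comparable up to $C_q$ [24]. So the hypothesis holds with $a=1/2$.

**4) Complex samples.** Let $\hat Z(B)$ be the matrix (4) of the real vector $(\operatorname{Re}x,\operatorname{Im}x)$, and let $J=2^{-1/2}\left(\begin{smallmatrix}I&\mathrm iI\\0&0\end{smallmatrix}\right)$. Then $Z(B)\oplus0=c_BJ\hat Z(B)J^*$ with $2\le c_B\le4$. Up to a permutation of coordinates, $\mathcal P\oplus0$ is therefore a fixed polynomial covered by Theorem 1.

Removing the added zero eigenvalues at most doubles the error $s$. Indeed, the inequality $n_+(\mathcal P-tI)\le n_+(\tilde{\mathcal P}-(t-s)I)$ survives their removal for $t\notin[0,s)$. For $t\in[0,s)$, use it at $t-s$. This proves Theorem 3. ∎

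## Appendix D. Proof of Theorem 4

Take the partition of Lemma 1, with $\delta=n^{-a}$. Recall that the samples are divided by $\sqrt n$, so the matrix of interest is $XBX^T$. We use a Fock space factorization of the kind underlying Lehner's formula [29].

**1) The free model.** Condition on the labels and put $M=[\mu_1,\dots,\mu_m]$. Replacing the Gaussians in $\tilde X$ as in Fact 4 gives $\mathsf X=\mathsf a+\mathsf b^*$, where $\mathsf b=M^T+\mathsf b_0$ and
$$\mathsf a=\sum_{i,j}\Gamma_i^{1/2}e_je_i^T\otimes l_{ij},\qquad\mathsf b_0=\sum_{i,j}e_ie_j^T\Gamma_i^{1/2}\otimes l_{ij}.$$
We have $\mathsf a^*\mathsf a=\operatorname{diag}(\operatorname{tr}\Gamma_i)$. By (3), $\operatorname{tr}\Gamma_i=|x_i|^2+O_\prec(\delta)$. So $\|\mathsf a^*\mathsf a-I\|\to0$ in probability.

We claim that, for deterministic $N\in\mathbb C^{m\times m}$ of bounded norm,
$$\Big\|\mathsf b^*N\mathsf b-\frac{\operatorname{tr}N}nI\Big\|\prec\delta.\tag{17}$$
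First, $\mathsf b_0^*N\mathsf b_0=\sum_iN_{ii}\Gamma_i$. Since $\|\Gamma_i\|\prec\delta^2$ and $\|\mathbb E\Gamma_i^2\|\prec\delta^2/n$, Fact 2 shows that this sum is within $O_\prec(\delta)$ of its mean. The same holds for $MNM^T$, by Lemma 2 with $\chi=\delta$. The two means add up to $(\operatorname{tr}N)I/n$. Finally, Lemma 2 gives
$$\|MN\mathsf b_0\|^2=\Big\|\sum_i|MNe_i|^2\,\Gamma_i\Big\|\prec\delta^2,$$
and the other cross term is bounded in the same way. This proves (17).

**2) Reduction to a net.** Step 1 gives $\|\mathsf X\|\le1+\sqrt{C_0}+o(1)$. By Fact 4 and Theorem 1, $\|XBX^T\|\le C(C_0)$ with probability tending to one. Also $|z(w)-w|\le2C_0$ for $|w|\ge2$. The theorem therefore holds for $|w|\ge C_1$, where $C_1$ depends only on $C_0$.

On the rest of $\mathcal D_\eta$, the map $z$ is Lipschitz by the resolvent identity. It suffices to treat a $1/n$-net of this set, with $O(n^2)$ points. With high probability, the left side of (17) is $o(1)$ for $N=I,R_w,R_w^*R_w,R_wR_w^*$, simultaneously over the net.

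**3) Factorization.** Replace $\mathsf a$ by the isometry $\mathsf a(\mathsf a^*\mathsf a)^{-1/2}$. This changes $\mathsf XB\mathsf X^*$ by $o(1)$. Using $\mathsf a^*\mathsf a=I$ and $R_w(wI-B)=B$, direct multiplication gives
$$(I-\mathsf b^*R_w\mathsf a^*)(wI-\mathsf aB\mathsf a^*)(I-\mathsf aR_w\mathsf b)=wI+w\,\mathsf b^*R_w\mathsf b-\mathsf XB\mathsf X^*.$$
By (17), the right side is $z(w)I-\mathsf XB\mathsf X^*+o(1)$. Again by (17), $\|R_w\mathsf b\|$ and $\|\mathsf b^*R_w\|$ are at most $1-\eta/2$. So the outer factors have inverses of norm at most $2/\eta$.

The middle factor acts as $wI-B$ on the range of $\mathsf a$, and as $w$ on its orthogonal complement. Its inverse has norm at most $1/\eta$. Hence, for the original $\mathsf X$,
$$\|(z(w)I-\mathsf XB\mathsf X^*)^{-1}\|\le8/\eta^3.$$

**4) Return to the samples.** Given the labels,
$$\mathcal G=\begin{pmatrix}z(w)I&\tilde XB\\\tilde X^T&I\end{pmatrix}$$
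is a Gaussian matrix. By Step 3 and the Schur complement formula, its free model has an inverse of norm at most $C(\eta,C_0)$.

The Hermitian dilation of $\mathcal G$ has $\sigma\prec1$ and $v\le C\max_i\|\Gamma_i\|^{1/2}\prec\delta$. Fact 4 with $t=\log n$ therefore gives $\|\mathcal G^{-1}\|\le2C(\eta,C_0)$ on the whole net, with probability tending to one. The upper left block of $\mathcal G^{-1}$ is $(z(w)I-\tilde XB\tilde X^T)^{-1}$. This gives the required lower bound on the smallest singular value for $\tilde X$. Theorem 1 and a union bound over the net transfer it to $X$. ∎
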